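# Necessary and sufficient sizes of conditioning sets for causal feature selection in multi-lag time series with latent common causes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many variables conditional independence tests must condition on to select the causes of a target time series among $d$ candidates, when some series are hidden. We assume a stationary graph, the Markov and faithfulness conditions, a sink target, and that each observed series depends directly on its own past at lag one only. For single-lag graphs, the SyPI method of Mastakouri, Schölkopf and Janzing conditions on $d+1$ nodes, and its authors suggest that a naive extension to $k$ lags would take $k$ nodes per series. We prove that with up to $k$ direct lags per pair of series, the worst-case size is $(1+o(1))k^2d^3$ as $d\to\infty$. Two such graphs that agree on all tests up to this size agree on all tests with finite conditioning sets, whatever the lengths of the lags and the number of hidden series. The matching lower bound applies to every method that sees the data only through such tests, even for a direct unconfounded cause and memoryless hidden series. If no chain of latent confounding returns to the series where it started, the size drops to $(1+o(1))kd^2$, and every cause is identifiable.

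## 1 INTRODUCTION

Methods that select causes by conditional independence (CI) tests are limited by the size of their conditioning sets. In time series, each series offers infinitely many nodes to condition on. With hidden series it is therefore not clear that the required size can be bounded without a bound on the lags.

Mastakouri et al. (2020), hereafter MSJ, proposed a very economical method for graphs in which each candidate has a single lag to the target. Once the lags are estimated, their algorithm SyPI runs two tests per candidate, each conditioning on at most $d+1$ nodes. They leave completeness under multiple lags to future work, and estimate that a naive treatment of $k$ lags would need $k$ nodes from each series. General methods for latent confounding (Entner and Hoyer, 2010; Malinsky and Spirtes, 2018; Gerhardus and Runge, 2020) instead search for conditioning sets in a time window chosen by the user. Section 5 compares our work with these and later results.

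Here we determine, up to a factor $1+O(1/d)$, how large the conditioning sets must be in any multi-lag extension that finds every cause identifiable by finite tests. We keep assumptions A1–A8 of MSJ, drop their assumption A9 on the hidden series, and allow $k$ direct lags per pair of series. The worst case needs about $k^2d^2$ nodes **per series**. With 20 candidates and two direct lags per pair, there is a direct unconfounded cause that finite tests identify, but that cannot be identified by conditioning on fewer than 19,652 nodes. Two nodes per series would be 42.

Counting lags as MSJ do, along collider-free paths to the target, does not restore a linear bound. Two such lags per series, hidden series included, can force $\lfloor d^2/4\rfloor$ nodes, and three can force order $d^3$. The lower bounds hold for tests that make no errors.

## 2 THEORY AND METHODS

We observe a target $Y=(Y_t)_{t\in\mathbb Z}$ and $d$ candidate series. There are finitely many hidden series. Every node has finitely many parents in the full time graph. Instantaneous effects and lagged feedback between candidates are allowed.

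**Terminology-Notation:**

- **T1** The *full time graph* is the infinite DAG on all observed and hidden nodes. A series $P$ is a *cause* of a series $Q$ if a directed path leads from some $P_s$ to some $Q_t$. The backward shift is $\sigma Q_t=Q_{t-1}$.
- **T2** For distinct observed nodes, $a\to b$ means that there is a directed path from $a$ to $b$ whose inner nodes, if any, are hidden. We write $a\leftrightarrow b$ if some hidden node has such paths to both. These edges form the *latent projection*. Unless stated otherwise, nodes, parents and children refer to this projection.
- **T3** The *direct lags* of an ordered pair of observed series are $\Lambda(P,Q)=\{\tau: P_{t-\tau}\to Q_t\}$.
- **T4** An integer $v$ is a *target lag* of a series $Q\ne Y$ if the full time graph has a collider-free path from $Q_t$ to $Y_{t+v}$ that uses no arrow within a series and has no inner node in $Q$ or $Y$. This is our reading of the lag in MSJ.
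- **T5** An *echo* is a path of $\leftrightarrow$ edges between two distinct nodes of one series.
- **T6** $\mathrm{An}(R)$ consists of $R$ and its observed ancestors. A set $A$ is *ancestral* if $A=\mathrm{An}(A)$. Its *districts* are its connected components under the $\leftrightarrow$ edges inside $A$. The *family* of a district is the district together with its parents. The family of a node is that of its district.
- **T7** The *augmented graph* $\mathcal M(A)$ is the undirected graph on $A$ in which two nodes are adjacent when some family contains both. We write $\mathrm{ne}(c)$ for the neighbours of $c$ in it.
- **T8** $a\perp b\mid S$ denotes d-separation of observed nodes, and $|S|$ is its *order*. Two graphs are *$q$-equivalent* if they agree on all such statements of order at most $q$. They are *finitely equivalent* if this holds for every finite $q$. Statements about sets of nodes reduce to statements about pairs.
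- **T9** A cause $X$ of $Y$ in $G$ is *$q$-identifiable* in a class $\mathcal C$ if it is a cause of $Y$ in every $q$-equivalent graph in $\mathcal C$. It is *identifiable* in $\mathcal C$ if it is a cause in every finitely equivalent graph in $\mathcal C$. Let $q(\mathcal C)$ be the least $q$ such that, for all $G\in\mathcal C$, every identifiable cause is $q$-identifiable.

**Assumptions** (numbered as in MSJ):

- **A1, A2** The process is Markov and faithful, so CI among finitely many nodes coincides with d-separation.
- **A3–A5** The full time graph has no arrow backward in time, is invariant under time shifts, and is acyclic.
- **A6** No arrow leads from $Y$ to another series.
- **A7, A8** $\Lambda(Q,Q)=\{1\}$ for every observed series $Q$.

Let $\mathcal G(d)$ be the class of graphs satisfying A3–A8. Let $\mathcal G(d,k)$, for $k\ge1$, contain those in which every finite set $\Lambda(P,Q)$ has at most $k$ elements. Infinite sets of direct lags, which hidden mediators with memory produce, are allowed, although our lower bounds do not use them. Let $\mathcal G_0(d,k)$ contain the graphs of $\mathcal G(d,k)$ that have no echo.

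We use two known facts.

**Fact 1.** *$a\perp b\mid S$ if and only if $S$ separates $a$ from $b$ in $\mathcal M(\mathrm{An}(\{a,b\}\cup S))$.*

For finite graphs this is the augmentation criterion of Richardson (2003), combined with the preservation of separation under latent projection (Richardson et al., 2023). Connection on either side is witnessed by finitely many arrows. So the fact extends to our graphs, also for infinite $S$, by truncating time to $[-T,T]$ and letting $T$ grow. Since $\mathcal M(A)$ grows with $A$, separation in $\mathcal M(A)$ for any ancestral $A\supseteq\{a,b\}\cup S$ implies $a\perp b\mid S$.

**Fact 2.** *On any finite set of nodes there is a nondegenerate Gaussian vector whose CIs are exactly the d-separations among these nodes.*

A long enough truncation has the same d-separations among these nodes, and every finite DAG has a faithful Gaussian distribution (Spirtes et al., 2000).

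We also need two lemmas. All lemmas are proved in the Appendix.

**Lemma 1.** *Suppose that $a\perp b\mid S$ in $G\in\mathcal G(d)$. Let $c$ be a common neighbour of $a$ and $b$ in $\mathcal M(\mathrm{An}(\{a,b\}))$ that is strictly later than $a$. Then $c$ is an ancestor of $b$ in every $G'\in\mathcal G(d)$ that agrees with $G$ on the statements $a\perp b\mid S'$ for all $S'\subseteq S$.*

**Lemma 2.** *Let $G\in\mathcal G(d,k)$ and let $A$ be ancestral. The family of a finite district of $A$ has at most*
$$K_0=(d+1)(kd+2)$$
*nodes. A node with finitely many neighbours in $\mathcal M(A)$ has at most*
$$K=(d+1)(kd+2)^2$$
*neighbours.*

**Intuition for Theorems 1a and 1b.** Because of A7, ancestral sets are closed under backward shifts. A district with two nodes of one series therefore repeats forever, so a finite district has at most $d+1$ nodes. Each has about $kd$ parents, which gives $kd^2$. If the target's district is infinite, a finite separating set may instead have to surround the other node. That node can have about $kd$ children, each in a different district, which gives $k^2d^3$.

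**Theorem 1a. [Sufficient size in graphs without echoes]** *If $G\in\mathcal G_0(d,k)$, then every cause of $Y$, direct or indirect, confounded or not, is $K_0$-identifiable in $\mathcal G(d)$.*

*Proof.* Let $G'\in\mathcal G(d)$ be $K_0$-equivalent to $G$. By stationarity, being a cause is transitive. So it suffices to show that $P$ is a cause of $Q$ in $G'$ whenever $P\ne Q$ and $\Lambda(P,Q)\ne\emptyset$ in $G$.

Work in $G$. Let $A=\mathrm{An}(Q_t)$, and let $F$ be the family of $Q_t$ in $A$. Without echoes every district is finite, so $|F|\le K_0$. Since $Q_t$ has no child in $A$, we have $\mathrm{ne}(Q_t)=F\setminus\{Q_t\}$.

The set $F$ contains a node of $P$. Let $P_s$ be the earliest one. Then $P_{s-1}\in A\setminus F$, so
$$P_{s-1}\perp Q_t\mid F\setminus\{Q_t\}.$$
The node $P_s$ is adjacent to both $P_{s-1}$ and $Q_t$ in $\mathcal M(A)$. By Lemma 1 it is an ancestor of $Q_t$ in $G'$. ∎

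**Theorem 1b. [Sufficient size with arbitrary hidden series]** *Two $K$-equivalent graphs in $\mathcal G(d,k)$ are finitely equivalent.*

*Proof.* Call the graphs $G$ and $G'$, and suppose that $a\perp b\mid S$ in $G$, with $S$ finite. By symmetry it suffices to prove the same statement in $G'$. Put $R=\{a,b\}\cup S$, $A=\mathrm{An}(R)$ and $\mathcal M=\mathcal M(A)$, all computed in $G$.

*(a) The nodes $a$ and $b$ lie in different components of $\mathcal M$.* Let $R_1$ be the part of $R$ in the component of $a$, and let $R_2=R\setminus R_1$. For $u\in R_1$ and $v\in R_2$ we have $u\perp v\mid\emptyset$ in $G$, and hence in $G'$. In the Gaussian vector that Fact 2 gives for $G'$ on $R$, the blocks $R_1$ and $R_2$ are therefore independent. Hence $a\perp b\mid S$ in $G'$.

*(b) The nodes $a$ and $b$ lie in the same component of $\mathcal M$.* Let $C_a\ne C_b$ be their components in $\mathcal M-S$. We first show that one of these is finite.

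Suppose both are infinite, and choose a time $t_0$ earlier than all of $S$. Only finitely many nodes of $A$ are later than $t_0$. So there are nodes $P_s\in C_a$ and $Q_u\in C_b$ with $s,u\le t_0$. By A7, all earlier nodes of $P$ lie in $C_a$, and all earlier nodes of $Q$ lie in $C_b$.

Take a path from $P_s$ to $Q_u$ in $\mathcal M$. The shift $\sigma$ maps $A$ into $A$ and each district into a district, so it maps edges of $\mathcal M$ to edges of $\mathcal M$. Shift the path back until it lies before $t_0$. It then avoids $S$ and joins $C_a$ to $C_b$, a contradiction.

We may thus assume that $C=C_a$ is finite. For $c\in C$ we have $\mathrm{ne}(c)\subseteq C\cup S$, so Lemma 2 gives $|\mathrm{ne}(c)|\le K$. Put $R'=C\cup S\cup\{b\}$. The statements
$$c\perp v\mid \mathrm{ne}(c),\qquad c\in C,\quad v\in R'\setminus(\mathrm{ne}(c)\cup\{c\}),$$
hold in $G$ and have order at most $K$. They therefore hold in $G'$.

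Take the Gaussian vector of Fact 2 for $G'$ on $R'$. The residual from regressing $c$ on $\mathrm{ne}(c)$ is uncorrelated with every coordinate other than $c$. It is therefore also the residual from regressing $c$ on $R'\setminus\{c\}$. As $b\notin\mathrm{ne}(c)$, the $(c,b)$ entry of the precision matrix is zero. This holds for all $c\in C$, so $C$ is independent of $b$ given $S$. Hence $a\perp b\mid S$ in $G'$. ∎

## 3 CONSTRUCTIONS

We call $(G,G')$ an **$m$-hard pair** if the graphs are $(m-1)$-equivalent and some candidate $X$ has the following properties.

1. In $G$, we have $X_t\to Y_t$, and no other series, observed or hidden, has an arrow into $X$. Thus $X$ is a direct sg-unconfounded cause in the terminology of MSJ.
2. This cause is identifiable, even in the largest class $\mathcal G(d)$.
3. In $G'$, $X$ is not a cause of $Y$.

A method that uses only tests of order below $m$ receives the same answers from both graphs, however it chooses its tests. It must miss $X$ in $G$ or wrongly report it in $G'$.

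Below, listed edges are present for all $t$, and the arrows of A7 are understood. Each family of shifted $\leftrightarrow$ edges is realised by its own hidden series with no incoming arrows, so all hidden series are memoryless.

### 3.1 Two changes that tests do not detect

**Lemma 3.** *Let $G\in\mathcal G(d)$. Suppose that the family of $Y_t$ in $\mathrm{An}(Y_t)$ contains $m$ nodes, no two of which are consecutive nodes of one series. Then $G$ is $(m-1)$-equivalent to the graph $G^+$ obtained by adding $Y_{t-1}\leftrightarrow Y_t$.*

**Lemma 4.** *Let $G\in\mathcal G(d)$ contain $Y_{t-1}\leftrightarrow Y_t$. Let $\mathcal X$ be a set of candidates such that for every $X\in\mathcal X$:*

- *(i) no $\leftrightarrow$ edge meets $X_t$;*
- *(ii) $Y_t$ is a child of $X_t$, and is its only child outside the series of $\mathcal X$;*
- *(iii) every parent of $X_t$ outside the series of $\mathcal X$ is a parent of $Y_t$.*

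*Replacing $X_t\to Y_t$ by $X_t\leftrightarrow Y_t$ for all $X\in\mathcal X$ gives a finitely equivalent graph, in which no series of $\mathcal X$ is a cause of $Y$.*

### 3.2 Hard pairs

**Theorem 2a. [Necessary size in graphs without echoes]** *For $d\ge2$ and $k\ge1$, the class $\mathcal G_0(d,k)$ contains an $m$-hard pair with $m=(d-1)(k(d-2)+1)$.*

*Proof.* Let $r=d-1$, and call the candidates $X,Z^1,\dots,Z^r$. For each $l$, partition $\{2,4,\dots,2k(r-1)\}$ into sets $B_{lj}$, $j\ne l$, of size $k$. The edges of $G$ are
$$X_t\to Y_t,\qquad Z^j_t\to Y_t,\qquad Z^j_t\leftrightarrow Y_t,\qquad Z^l_{t-\beta}\to Z^j_t\quad(\beta\in B_{lj}).$$
Obtain $G'$ by replacing $X_t\to Y_t$ with $X_t\leftrightarrow Y_t$. All $\leftrightarrow$ edges join simultaneous nodes, so neither graph has an echo. By Theorem 1a, $X$ is an identifiable cause in $G$.

In both graphs, the family of $Y_t$ in $\mathrm{An}(Y_t)$ contains the $m$ nodes $Z^l_{t-\beta}$ with $1\le l\le r$ and $\beta\in\{0,2,\dots,2k(r-1)\}$. By Lemma 3, $G$ is $(m-1)$-equivalent to $G^+$, and $G'$ to $(G')^+$. By Lemma 4 with $\mathcal X=\{X\}$, the graphs $G^+$ and $(G')^+$ are finitely equivalent. ∎

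In the next construction, the evidence for causation comes from an instrument $W$. Separating $W$ from $Y$ requires a long block of time steps from almost every other series.

**Theorem 2b. [Necessary size in general]** *For $d\ge4$ and $k\ge1$, the class $\mathcal G(d,k)$ contains an $m$-hard pair with*
$$m=k(d-3)^2\,(k(d-4)+2).$$
*In both graphs, all hidden series are memoryless and every ordered pair of observed series has at most $k$ direct lags.*

*Proof.* Put
$$r=d-3,\qquad p=k(r-1)+2,\qquad L=krp,$$
so that $m=rL$. Call the candidates $X,\tilde X,W,Z^1,\dots,Z^r$. For each $l$, partition $\{2,3,\dots,p-1\}$ into sets $B_{lj}$, $j\ne l$, of size $k$. Partition $\{p,2p,\dots,krp\}$ into sets $B_1,\dots,B_r$ of size $k$. The edges of $G$ are
$$
\begin{gathered}
X_t\to\tilde X_t,\qquad W_{t-L}\to\tilde X_t,\qquad X_t\to Y_t,\qquad \tilde X_t\to Y_t,\qquad Z^j_t\to Y_t,\\
Z^l_{t-\beta}\to Z^j_t\quad(\beta\in B_{lj}),\qquad W_{t-\beta}\to Z^j_t\quad(\beta\in B_j),\\
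Z^j_t\leftrightarrow Z^l_t\quad(j\ne l),\qquad Y_{t-1}\leftrightarrow Y_t .
\end{gathered}
$$

*(a) The cause $X$ is identifiable.* The three parents of $\tilde X_t$ separate it from $X_{t-1}$, and $X_t$ is a common neighbour of these two nodes. By Lemma 1, $X_t$ is an ancestor of $\tilde X_t$ in every finitely equivalent graph.

Next consider $\mathcal M(\mathrm{An}(Y_t))$. The node $W_{t-L}$ and its children lie in finite districts, whose families are finite and contain no node of $Y$. So the finite set $\mathrm{ne}(W_{t-L})$ separates $W_{t-L}$ from $Y_t$. The node $\tilde X_t$ is a common neighbour of these two and is later than $W_{t-L}$. By Lemma 1, $\tilde X_t$ is an ancestor of $Y_t$ in every finitely equivalent graph. Hence so is $X_t$.

*(b) Adding $W_{t-L}\to Y_t$ changes no statement of order below $m$.* Call the enlarged graph $G_1$. It has the same ancestral sets as $G$, because $W_{t-L}\to\tilde X_t\to Y_t$.

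Fix $a,b,S$ with $|S|<m$, and let $A=\mathrm{An}(\{a,b\}\cup S)$. If $A$ contains no node of $Y$, the two augmented graphs coincide. Otherwise the nodes of $Y$ in $A$ form one district. Let $F$ be its family in $G$. The only change in $G_1$ is that this family gains the nodes $W_s$ with $Y_{s+L}\in A$.

Fix such an $s$. Every $Z^l_u$ with $u\le s+L$ belongs to $F$. For $i=1,\dots,kr$, the node $W_s$ has a child in the district $\{Z^1_{s+ip},\dots,Z^r_{s+ip}\}$. The family of this district contains $Z^l_{s+ip-\beta}$ for every $l$ and every $\beta=0,\dots,p-1$. Indeed, $\beta=0$ gives its members, $\beta=1$ comes from A7, and the other values come from the sets $B_{lj}$. So already in $G$, the node $W_s$ is adjacent in $\mathcal M(A)$ to all of
$$\{Z^l_u:\ 1\le l\le r,\ s<u\le s+L\}\subseteq F .$$
This set has $rL=m$ elements, so one of them lies outside $S$.

Thus each added node outside $S$ is already adjacent to the clique $F\setminus S$. The components of $\mathcal M(A)-S$ are therefore the same for $G$ and $G_1$, and Fact 1 gives (b).

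*(c) The cause can now be removed.* The graph $G_1$ satisfies the hypotheses of Lemma 4 with $\mathcal X=\{X,\tilde X\}$. The resulting $G'$ lies in $\mathcal G(d,k)$ and is $(m-1)$-equivalent to $G$. In $G'$, $X$ is not a cause of $Y$. ∎

These constructions use feedback among the candidates to reach the leading constant. Quadratic and cubic growth occur without feedback and with very few target lags.

**Theorem 2c. [One, two and three target lags]** *For $d\ge6$, the class $\mathcal G(d,1)$ contains the following hard pairs. In each, there is no feedback between series, and every candidate has the same target lags in both graphs.*

- *(i) A $(d+1)$-hard pair in which every candidate has one target lag and $G$ has no hidden series.*
- *(ii) A $\lfloor d^2/4\rfloor$-hard pair without echoes, in which every candidate and every hidden series has at most two target lags.*
- *(iii) A $(\tfrac{2}{27}-o(1))d^3$-hard pair in which every candidate and every hidden series has at most three target lags.*

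*Proof.* (i) Let $G$ have the edges $X^j_t\to Y_t$ for $j=1,\dots,d$. Apply Lemma 3 to the nodes $Y_t,X^1_t,\dots,X^d_t$, and then Lemma 4 with $\mathcal X=\{X^1\}$. Theorem 1a gives identifiability. Every candidate has target lag $0$ in both graphs.

(ii) Take candidates $X$, $Z^1,\dots,Z^r$ and $V^1,\dots,V^{r'}$, where $r=\lfloor d/2\rfloor$ and $r'=d-r-1$. Let $G$ have the edges
$$X_t\to Y_t,\qquad V^i_t\to Z^j_t,\qquad Z^j_t\to Y_t,\qquad Z^j_{t-2j}\leftrightarrow Y_t$$
for all $i,j$. In $G'$, replace $X_t\to Y_t$ by $X_t\leftrightarrow Y_t$. The $\leftrightarrow$ edges form disjoint stars centred at nodes of $Y$, with at most one node per series, so there is no echo.

The family of $Y_t$ in $\mathrm{An}(Y_t)$ contains all the nodes $Z^j_{t-2j}$ and $V^i_{t-2j}$. There are $r(r'+1)=\lfloor d^2/4\rfloor$ of them, and no two are consecutive in one series. Conclude as in Theorem 2a.

The series $Z^j$, and the hidden series that confounds it with $Y$, have target lags $0$ and $2j$. All other series have target lag $0$ only.

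(iii) Take candidates $X,\tilde X,W$, $Z^1,\dots,Z^r$ and $V^1,\dots,V^{r'}$, where $r=\lfloor 2(d-3)/3\rfloor$ and $r'=d-3-r$. Let $G$ have the edges
$$
\begin{gathered}
X_t\to\tilde X_t,\qquad W_{t-1}\to\tilde X_t,\qquad W_{t-1}\to Z^j_t,\qquad V^i_t\to Z^j_t,\\
X_t\to Y_t,\qquad \tilde X_t\to Y_t,\qquad Z^j_t\to Y_t,\qquad V^i_t\to Y_t,\\
Z^j_{t-2^j}\leftrightarrow Z^{j+1}_t\quad(j<r),\qquad Y_{t-1}\leftrightarrow Y_t .
\end{gathered}
$$
Follow the proof of Theorem 2b with $L=1$. The districts of the $Z$ nodes are again finite, and steps (a) and (c) are unchanged.

In step (b), suppose $Y_{s+1}\in A$. The district of the child $Z^j_{s+1}$ of $W_s$ contains $Z^l_{s+1-(2^j-2^l)}$ for every $l<j$. So $W_s$ is adjacent to all the nodes $V^i_{s+1-(2^j-2^l)}$, and these lie in $F$. The differences $2^j-2^l$ are distinct. Hence step (b) holds with
$$m=r'\binom r2=\left(\tfrac2{27}-o(1)\right)d^3 .$$

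In both graphs, $Z^j$ has the target lags $0$, $2^j$ (if $j<r$) and $-2^{j-1}$ (if $j>1$). The series $W$ has target lag $1$, the other candidates have target lag $0$, and each hidden series has at most two. ∎

Theorem 1b concerns finite conditioning sets. That restriction cannot be removed.

**Theorem 3. [A cause that needs an infinite conditioning set]** *Let $G\in\mathcal G(1,1)$ have the edges $X_t\to Y_t$ and $Y_{t-2}\leftrightarrow Y_t$. The cause $X$ is not identifiable in $\mathcal G(1,1)$. However, it is a cause in every graph of $\mathcal G(1)$ that agrees with $G$ on all d-separations, including those of infinite order.*

*Proof.* The family of $Y_t$ in $\mathrm{An}(Y_t)$ is
$$F=\{Y_s:s\le t\}\cup\{X_{t-2j}:j\ge0\}.$$
Lemma 3 applies for every $m$, so $G$ is finitely equivalent to $G^+$. Lemma 4 then removes the cause. On the other hand, $X_{t-1}\notin F$, so $X_{t-1}\perp Y_t\mid F\setminus\{Y_t\}$. Apply Lemma 1 with $c=X_t$. ∎

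Finally, all these graphs are realised by processes that satisfy A1 and A2.

**Lemma 5.** *For every $G\in\mathcal G(d)$ there is a stationary real-valued process on the full time graph whose CIs among finite sets of nodes are exactly the d-separations of $G$.*

## 4 RESULTS

Theorems 1a, 1b, 2a and 2b give, for $d\ge4$ and $k\ge1$,
$$
\begin{aligned}
(d-1)(k(d-2)+1)\ &\le\ q(\mathcal G_0(d,k))\ \le\ (d+1)(kd+2),\\
k(d-3)^2(k(d-4)+2)\ &\le\ q(\mathcal G(d,k))\ \le\ (d+1)(kd+2)^2 .
\end{aligned}
$$
Hence, uniformly in $k$,
$$q(\mathcal G_0(d,k))=(1+O(1/d))\,kd^2,\qquad q(\mathcal G(d,k))=(1+O(1/d))\,k^2d^3 .$$

For $k=2$, the lower bounds are as follows.

| Candidates $d$ | Two nodes per series | Lower bound without echoes | Lower bound in general |
|---|---|---|---|
| 8 | 18 | 91 | 500 |
| 20 | 42 | 703 | 19,652 |
| 50 | 102 | 4,753 | 415,292 |

## 5 DISCUSSION

**Efficient conditioning sets.** By Theorem 2c(i), the size $d+1$ used in SyPI's tests cannot be reduced even by one, if a method is to find the direct unconfounded causes in single-lag graphs and avoid false positives when A9 fails. Supplying the candidates' target lags in advance does not help, since they agree within each pair of Theorem 2c.

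**Multiple lags.** Once hidden series may also have two target lags, no constant number of nodes per series is enough. In Theorem 2c(ii), every hidden series is memoryless and sends only one arrow per time step into the target. Larger sets do give more than the unconfounded direct causes: without echoes, Theorem 1a identifies all causes. A hidden parent acting on $Y$ at two lags does not always prevent identification either, as step (a) of Theorem 2b shows.

**Comparison with related work.** Theorem 1a uses the idea of MSJ of testing the node just before a cause, together with the district-based Markov blanket of Richardson (2003). Lemma 1 is a form of the known principle that minimal separating sets consist of ancestors (see Claassen and Heskes, 2011). Lemma 4 is a stationary, infinite analogue of the edge-mark changes of Zhang and Spirtes (2005).

Spirtes (2001), Wienöbst and Liśkiewicz (2020) and Kocaoglu (2023) study what tests of bounded order reveal about finite graphs. Our $q$-equivalence is Kocaoglu's notion, and adding edges that low-order tests cannot detect also underlies his closure graphs. Franquesa Monés et al. (2026) prove bounds on a different resource, the number of tests.

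For time series, Gerhardus (2024) characterises the ancestral graphs on finite windows. Gerhardus et al. (2023) and Jahn et al. (2025) reduce separation and effect-identification queries in a *known* graph to finite time windows, whose lengths depend on the lags. The CEDAR method (Fesanghary, 2026) adopts A7 and A8 from MSJ but assumes that there are no latent common causes. We know of no earlier bound on the order needed for finite equivalence that is independent of both the lag lengths and the number of hidden series, and of no matching lower bound.

**Limitations.** The lower bounds are worst-case statements about CI tests on nodes. They do not apply to methods that exploit linearity or other properties of the distribution. The upper bounds limit the order of the tests, not their number or the running time. Theorem 1b compares graphs within $\mathcal G(d,k)$, so using it requires a bound on $k$. We do not know whether two target lags can already force cubic growth.

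**Conclusion.** Under A1–A8 and with $k$ direct lags per pair, conditioning sets of size $(1+o(1))k^2d^3$ are sufficient, and in the worst case necessary, to select every cause that finite tests can identify. Without echoes the size is $(1+o(1))kd^2$.

## APPENDIX: PROOFS OF THE LEMMAS

**Proof of Lemma 1.** Let $S'=S\cap\mathrm{An}_{G'}(\{a,b\})$. In $G'$ we have $a\perp b\mid S$, and $\mathcal M(\mathrm{An}(\{a,b\}))$ is a subgraph of $\mathcal M(\mathrm{An}(\{a,b\}\cup S))$. So Fact 1 gives $a\perp b\mid S'$ in $G'$, and hence in $G$.

In $G$, the path $a,c,b$ is present in $\mathcal M(A)$ for every ancestral $A\supseteq\{a,b\}$. Every separating set therefore contains $c$, and so $c\in S'$. Thus $c$ is an ancestor of $a$ or $b$ in $G'$. By A3 it is not an ancestor of $a$. ∎

**Proof of Lemma 2.** By A7, $\sigma A\subseteq A$. Suppose a district contains $v$ and $\sigma^g v$ with $g\ge1$. Shifting a $\leftrightarrow$ path between them by multiples of $g$ shows that the district contains every $\sigma^{jg}v$, $j\geq 0$. So a finite district has at most one node per series, and at most $d+1$ nodes.

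Suppose next that $\Lambda(P,Q)$ is infinite. For each of these lags choose a witnessing path to $Q_t$ in the full time graph. Up to shifts there are only finitely many arrows. So two of the paths begin with different shifts of the same arrow, and their second nodes are hidden nodes $U_s$ and $U_{s-g}$ with $g\ge1$. Shifting the path from $U_s$ back by $g$ shows that $U_{s-g}$ reaches both $Q_{t-g}$ and $Q_t$ through hidden nodes. Hence $Q_{t-g}\leftrightarrow Q_t$ for all $t$, and every district of $A$ that meets $Q$ is infinite.

A node in a finite district thus has at most $k$ parents in each of the $d$ other series, and one in its own. Its family has at most $(d+1)(kd+2)=K_0$ nodes.

Now let $\mathrm{ne}(c)$ be finite. The families containing $c$ are those of $c$ and of its children in $A$, and all of them are finite. By the second paragraph, $c$ has at most $k$ such children in each other series, and it has at most one in its own. So $c$ lies in at most $kd+2$ families, and $|\mathrm{ne}(c)|\le(kd+2)K_0=K$. ∎

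**Proof of Lemma 3.** Fix $a,b,S$ with $|S|<m$. The set $A=\mathrm{An}(\{a,b\}\cup S)$ is the same in both graphs. For $Y_t\in A$, let $F_t$ be the family of $Y_t$ in $A$, computed in $G$. It contains the family of $Y_t$ in $\mathrm{An}(Y_t)$. Passing to $G^+$ makes $\bigcup_tF_t$ a clique and changes nothing else in $\mathcal M(A)$.

For each such $t$, the $m$ given nodes $v\in F_t$ yield $m$ disjoint pairs $\{v,\sigma v\}$, with $\sigma v\in F_{t-1}$. Each pair is an edge by A7, and at least one avoids $S$. So the cliques $F_t\setminus S$ and $F_{t-1}\setminus S$ are connected in $\mathcal M(A)-S$. Hence $\bigcup_tF_t\setminus S$ is already connected for $G$, and the components of $\mathcal M(A)-S$ do not change. ∎

**Proof of Lemma 4.** Call the new graph $G'$. By (ii), no arrow leaves the series of $\mathcal X$ in $G'$, so none of them is a cause of $Y$.

Fix a finite set $R=\{a,b\}\cup S$, and let $A$ and $A'$ be $\mathrm{An}(R)$ in $G$ and $G'$. If $R$ has no node of $Y$, then by A6 neither do $A$ and $A'$, and the augmented graphs coincide. Otherwise, let $t^*$ be the latest time with $Y_{t^*}\in R$. The nodes of $Y$ in $A$ and in $A'$ are exactly those up to time $t^*$. Put
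$$E=\{X_t: X\in\mathcal X,\ t\le t^*\}.$$
Clearly $A'\cup E\subseteq A$. By (iii), $A'\cup E$ is ancestral in $G$, so $A=A'\cup E$.

In $G$, the nodes of $Y$ in $A$ lie in one district $D$, which by (i) contains no node of $\mathcal X$. Its family is
$$F=D\cup\mathrm{pa}_{G'}(D)\cup E .$$
Each $e\in E$ is a district by itself, and by (iii) its family is contained in $F$.

In $G'$, the district of the nodes of $Y$ is $D\cup(E\cap A')$. Its family contains $D\cup\mathrm{pa}_{G'}(D)\cup(E\cap A')=F\cap A'$. It contains nothing more, since the parents of $E\cap A'$ lie in $F\cap A'$. All remaining districts and their families are the same in both graphs, and lie in $A'$.

It follows that $\mathcal M_{G'}(A')$ is the subgraph of $\mathcal M_G(A)$ induced on $A'$, and that every node of $A\setminus A'$ has all its neighbours in the clique $F$. On a path from $a$ to $b$, any stretch outside $A'$ can therefore be replaced by a single edge within $F\cap A'$. So $S$ separates $a$ from $b$ in one augmented graph exactly when it does in the other. ∎

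**Proof of Lemma 5.** We adapt the parity construction of Geiger and Pearl (1990), using random labels to make it stationary. In this proof, nodes and parents refer to the full time graph.

*One d-connection.* Let $a$ and $b$ be d-connected given a finite set $S$. There is a walk $a=v_0,\dots,v_n=b$ whose colliders lie in $S$ and whose other positions lie outside $S$. To obtain it, take a d-connecting path, and at each collider insert a shortest directed path to $S$ and back. Let $I_i$ be the set of $j\in\{i-1,i+1\}$ for which the walk has the arrow $v_j\to v_i$. Choose $T$ so that the walk and $S$ lie within times $[-T,T]$.

Each node $Q_t$ draws an independent uniform label $\ell\in\{-T,\dots,T\}$, and we say that it *plays* $Q_\ell$. Its value consists of its label and bits numbered $0,\dots,n$. Bit $i$ is zero unless $v_i=Q_\ell$. In that case, for each $j\in I_i$, the node $v_j$ shifted by $t-\ell$ is a parent of $Q_t$. Call this parent *matched* if it plays $v_j$.

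- If $I_i\ne\emptyset$ and all these parents are matched, bit $i$ is the sum modulo 2 of their respective bits $j$.
- Otherwise, bit $i$ is a fresh fair bit.

The recursion follows arrows of the walk backward, so it ends within $n$ steps and defines a stationary process. Any finite set of values is unchanged if all sufficiently early parents are declared unmatched. These values therefore come from structural equations with independent noises on a finite truncation of $G$. Hence d-separation implies CI.

*The dependence is present.* Let $\mathcal E$ be the event that every node of $S$ plays itself and has all bits zero. It fixes the values of $S$ and has positive probability. Let $f$ be $(-1)^{\text{bit }0\text{ of }a}$ if $a$ plays itself, and $0$ otherwise. Define $g$ likewise from bit $n$ of $b$.

Condition on $\mathcal E$ and on all labels, with $a$ and $b$ playing themselves. For each $v_i$ that plays itself, let $x_i$ be its bit $i$. These bits are uniform on the binary subspace defined by $x_i=0$ at the colliders and by some of the equations $x_i=\sum_{j\in I_i}x_j$ with $I_i\neq\emptyset$.

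The vector equal to $0$ at colliders and $1$ elsewhere lies in this subspace. So $x_0$ is uniform, and $f$ has conditional mean zero. The conditional mean of $fg=(-1)^{x_0+x_n}$ is $0$ or $1$. It is $1$ when all the $v_i$ play themselves, since the equations then force all non-collider bits to be equal. That case has positive probability. Therefore
$$\mathbb E[f\mid\mathcal E]=0<\mathbb E[fg\mid\mathcal E],$$
and $a$ and $b$ are dependent given $S$.

*All d-connections.* There are countably many triples $(a,b,S)$. Take independent processes as above, one for each d-connected triple, and give each node the sequence of its values. A CI holds for this product exactly when it holds in every component. So the product is stationary, Markov and faithful. Its values lie in a countable product of finite sets, which embeds measurably in $\mathbb R$. ∎
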